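\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{An exact resolution limit for the $L_4$ norm of a spiked eigenvector below the phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $L_4$ norm of a spiked population eigenvector $u$ is known to be estimable when the spike produces an outlying sample eigenvalue. We ask how well it can be estimated when the spike is too weak to do so. For Gaussian data with covariance $I+\theta uu^\intercal$, where $p/n\to c$ and $\theta<\sqrt c$, we show that $\sum_j u_j^4$ can be located, up to a vanishing relative error, in an interval of length
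\[
\frac12\Big(\frac{c}{\theta^2}-1\Big)\frac{\log^2p}{p},
\]
and that the constant cannot be reduced. No sparsity is assumed, and the estimator does not use $\theta$. We deduce the exact asymptotic minimax risk on this scale and a necessary and sufficient condition for ratio-consistent estimation. We also find the sharp boundary for detecting localization of $u$ in the $L_q$ norm, for every $q\ge4$.
\end{abstract}

\section{Introduction}

For a unit vector $u\in\mathbb R^p$, the quantity
\[
\rho(u)=\sum_{j=1}^pu_j^4\in[1/p,1]
\]
is the reciprocal of the effective number of coordinates that carry $u$. Under the name of inverse participation ratio it is a standard summary of a principal component; see for instance Plerou et al.\ (2002). It also enters the distribution theory of spiked models. Zhang, Zheng, Pan and Zhong (2020) showed that the fourth cumulant of the data affects the limiting variance of a spiked sample eigenvalue through $\rho(u)$, where $u$ is the population eigenvector. Building on Mestre (2008), they estimated $\rho(u)$ with an additive error $o_p(1)$.

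Their estimator comes from a contour integral around an outlying sample eigenvalue, so it requires a distant spike in the sense of Bai and Yao (2012). In the model $\Sigma=I+\theta uu^\intercal$ of Johnstone (2001), with $p/n\to c$, this means $\theta>\sqrt c$. For a close spike, $\theta\le\sqrt c$, there is no outlier (Baik, Ben Arous and P\'ech\'e, 2005; Baik and Silverstein, 2006), and the leading sample eigenvector is asymptotically orthogonal to $u$ (Paul, 2007). If $\theta<\sqrt c$ and $u$ is uniform on the sphere, even the presence of the spike cannot be detected consistently (Onatski, Moreira and Hallin, 2013). This raises the question that we answer here: how accurately can $\rho(u)$ be determined for a close spike?

The nearest earlier results concern sparse principal components. Berthet and Rigollet (2013) and Cai, Ma and Wu (2015) found the order of the detection boundary when $u$ has $k$ nonzero entries. Constants for sparse signals with entries of one magnitude were studied, in this and related Gaussian models, by Butucea and Ingster (2013), Banks et al.\ (2018), Perry, Wein and Bandeira (2020) and Niles-Weed and Zadik (2020). Mao and Wein (2021) used the $L_4$ norm as the measure of sparsity of a vector planted in a subspace. Linear functionals of eigenvectors were treated by Koltchinskii, L\"offler and Nickl (2020) and Li, Cai, Poor and Chen (2021), for signals above the noise level. None of these results answers our question. A vector with $\rho(u)\gg1/p$ may keep almost all of its Euclidean norm on coordinates of size $p^{-1/2}$, and its other coordinates may have many different magnitudes. Both features turn out to affect the answer.

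Our main result is that $\rho(u)$ has a resolution limit of order $\log^2p/p$, with an explicit constant that vanishes at the phase transition. One logarithm is the cost of locating a set of coordinates. The other counts the scales on which $u$ can be just below the level of detection simultaneously. To attain the constant we search for sparse directions in a resolvent of the sample covariance matrix, which exploits the delocalized part of $u$ even though that part cannot be recovered. The matching lower bound uses a prior that is nearly critical on almost all scales. To our knowledge neither the order $\log^2p/p$ nor the constant has appeared before. The sharp statements are for Gaussian data with one spike and white noise, and they concern statistical limits: the estimator uses an exhaustive search.

Section 2 defines the estimator and states the results. Sections 3--5 contain the proofs, with the supporting computations deferred to the Appendix.

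We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L_q$ norm of a vector, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. A vector is $k$-sparse if it has at most $k$ nonzero entries. The orthogonal projection on a subspace $U$ is $\Pi_U$. The constant $C$ may change between occurrences, but does not depend on $n$ or $u$.

\section{The main results}

We work under the following two assumptions.

\medskip
\noindent\textbf{Assumption 1.} The observations $y_1,\dots,y_n$ are independent $N(0,I+\theta uu^\intercal)$ vectors, where $\theta>0$ is fixed and $u\in\mathbb R^p$ is a unit vector. Their joint law is $P_{\theta,u}$.

\noindent\textbf{Assumption 2.} $p/n\to c\in(0,\infty)$ as $n\to\infty$.
\medskip

Let $S=n^{-1}\sum_iy_iy_i^\intercal$. The spiked eigenvalue is $\alpha=1+\theta$. The function that locates outliers is
\[
\psi(\alpha)=\alpha+\frac{c\alpha}{\alpha-1},\qquad \psi'(\alpha)=1-\frac c{\theta^2},
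\]
so the spike is close exactly when $\psi'(\alpha)\le0$. In that case put
\begin{equation}\label{rn}
r_n=\frac{|\psi'(\alpha)|}{2}\,\frac{\log^2p}{p}.
\end{equation}

\subsection{Estimating the $L_4$ norm associated with a close spike}

Let $x_+=(1+\sqrt c)^2$. For $0<\vartheta<\sqrt c$ we have $\psi(1+\vartheta)>x_+$. Define
\[
D_\vartheta(x)=\frac{c(1+\vartheta)}{\vartheta\{\psi(1+\vartheta)-x\}}
=\Big(1+\frac\vartheta c-\frac{\vartheta x}{c(1+\vartheta)}\Big)^{-1},
\qquad \chi_\vartheta=\frac{\vartheta}{\sqrt{c-\vartheta^2}},
\]
and
\begin{equation}\label{M}
h_\vartheta(x)=\frac{D_\vartheta(\min\{x,x_+\})-1}{\chi_\vartheta},\qquad
M_\vartheta=h_\vartheta(S)-\frac{\tr h_\vartheta(S)}{p}\,I .
\end{equation}
Note that $\chi_\theta^{-2}=|\psi'(\alpha)|$. The noise level of $M_\vartheta$ on $k$-sparse directions will be
\[
b_k=2\sqrt{\frac{k\log(ep/k)}{p}},\quad 1\le k\le p,\qquad b_0=0 .
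\]
The estimator depends on an integer $J\ge2$. Put $\epsilon=1/J$, $K=\lfloor p/\log p\rfloor$ and $\Theta=\{j\sqrt c/J:1\le j\le J\}$.

\medskip
\noindent\textbf{Step 1.} Set aside $n_2=\lceil\epsilon n\rceil$ observations. From the others compute $M_\vartheta$ for $\vartheta\in\Theta$, using their aspect ratio $c_1=c/(1-\epsilon)$ in place of $c$. Let $\hat k$ be the largest $k\in\{1,\dots,K\}$ such that
\[
\mathbf e^\intercal M_\vartheta\mathbf e\ge(1+3\epsilon)b_k
\]
for some $\vartheta\in\Theta$ and some $k$-sparse unit vector $\mathbf e$. Let $\hat{\mathbf e}$ be such a vector for $k=\hat k$. If there is no such $k$, set $\hat k=0$ and $\hat\rho_J=0$.

\noindent\textbf{Step 2.} If $\hat k\ge1$, put $z_i=\ip{\hat{\mathbf e}}{y_i}y_i-\hat{\mathbf e}$ for the $n_2$ remaining observations. Let $\bar z$ be the mean of these vectors, and set
\[
W=\frac{1}{n_2(n_2-1)}\sum_{i\ne i'}\ip{z_i}{z_{i'}},\qquad
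\hat\rho_J=W^{-2}\sum_{j=1}^p\bar z_j^{\,4}\,\one\{|\bar z_j|>\tau_n\},
\]
where $\tau_n=(\log p/p)^{1/2}(\log\log p)^{1/8}$.

\begin{Th}\label{upper}
Suppose that Assumptions 1 and 2 hold. There is a sequence $J_n\to\infty$, not depending on $\theta$ or $u$, such that $\hat\rho=\hat\rho_{J_n}$ has the following property. For every $\theta\in(0,\sqrt c\,]$ and $\eta>0$,
\[
\inf_{|u|=1}P_{\theta,u}\Big((1-\eta)\rho(u)-r_n-\eta\frac{\log^2p}{p}\le\hat\rho\le(1+\eta)\rho(u)\Big)\to1 .
\]
\end{Th}

\begin{Rem}
Apart from truncation and an affine normalization, $M_\theta$ is the resolvent $(\psi(\alpha)I-S)^{-1}$. The function $D_\theta$ is the density, with respect to the Marchenko--Pastur law, of the limiting spectral measure of $S$ in the direction $u$. This measure was computed by Noiry (2021), and the bias of the non-outlying eigenvectors towards a close spike was observed by Bloemendal et al.\ (2016). Among filters with mean zero and variance one under the Marchenko--Pastur law, $h_\theta$ has the largest mean in the direction $u$, namely $\chi_\theta$. The linear filter, which corresponds to the usual sparse eigenvalue statistic, gives only $\theta/\sqrt c$. Step 2 follows the familiar device of correlating the coordinates with a pilot direction, as in Birnbaum et al.\ (2013).
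\end{Rem}

\subsection{Optimality}

For a probability measure $\pi$ on the unit sphere, write $P_\pi=\int P_{\theta,u}\,\pi(du)$. By Theorem \ref{upper}, the values $\rho(u)=tr_n$ and $\rho(u)=t'r_n$ can be told apart when $t'>t+1$. The next theorem shows that no smaller separation suffices, at any level $t$, even if $\theta$ is known.

\begin{Th}\label{lower}
Suppose that Assumptions 1 and 2 hold with $\theta<\sqrt c$, and let $0\le t<t'<t+1$. There are priors $\pi_0,\pi_1$ under which $\rho(u)/r_n$ converges in probability to $t$ and $t'$ respectively, and such that
\[
d_{TV}(P_{\pi_0},P_{\pi_1})\to0 .
\]
\end{Th}

\begin{Cor}\label{cor}
Suppose that Assumptions 1 and 2 hold with $\theta<\sqrt c$.

(i) For $0\le t_1<t_2<\infty$, with the infimum taken over all estimators,
\[
\inf_{\tilde\rho}\ \sup_{t_1r_n\le\rho(u)\le t_2r_n}E_{\theta,u}|\tilde\rho-\rho(u)|
=\Big(\frac{\min\{1,t_2-t_1\}}2+o(1)\Big)r_n .
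\]

(ii) Let $0\le\rho_n\le1$. An estimator with $\tilde\rho/\rho(u)\to1$ in probability, uniformly over $\{u:\rho(u)\ge\rho_n\}$, exists if and only if $p\rho_n/\log^2p\to\infty$.
\end{Cor}

For comparison we record the elementary fact that a distant spike has no such resolution limit. Let $\lambda_1$ and $\hat u$ be the leading eigenvalue and unit eigenvector of $S$. When $\lambda_1>x_+$, let $\hat\alpha>1+\sqrt c$ solve $\psi(\hat\alpha)=\lambda_1$.

\begin{Prop}\label{distant}
Suppose that Assumptions 1 and 2 hold with $\theta>\sqrt c$. Then
\[
\tilde\rho=\frac3p+\Big\{\frac{\psi(\hat\alpha)}{\hat\alpha\psi'(\hat\alpha)}\Big\}^2\Big\{\rho(\hat u)-\frac3p\Big\}
\]
satisfies $\tilde\rho/\rho(u)\to1$ in probability, uniformly over all unit vectors $u$.
\end{Prop}

\begin{Rem}
Step 1 takes superpolynomial time. The low-degree analysis of Ding et al.\ (2024) suggests that this is unavoidable, since it indicates that a close spike with $k$ nonzero entries of equal magnitude cannot be detected consistently in polynomial time when $k$ is much larger than $\sqrt p$. We do not prove a computational lower bound.
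\end{Rem}

\subsection{Testing whether the spiked eigenvector is delocalized}

A uniformly distributed unit vector has $\rho(u)=(3+o_p(1))/p$. For $4\le q<\infty$, consider the problem
\begin{equation}\label{test}
H_0:\rho(u)\le4/p\qquad\text{versus}\qquad H_1:\|u\|_q^q\ge t\,r_{n,q},
\end{equation}
where $r_{n,4}=r_n$ and
\[
r_{n,q}=\Big(\frac{4|\psi'(\alpha)|\log p}{p}\Big)^{q/4}\sum_{j=1}^\infty\big(\sqrt j-\sqrt{j-1}\big)^{q/2},\qquad q>4 .
\]
The risk of a test is the sum of its largest error probability under $H_0$ and its largest error probability under $H_1$.

\begin{Th}\label{detect}
Suppose that Assumptions 1 and 2 hold with $\theta<\sqrt c$. If $t>1$ and $J$ is a large enough constant, the risk of the test that rejects when $\hat k\ge1$ tends to $0$. If $0<t<1$, the smallest risk over all tests of \eqref{test} tends to $1$.
\end{Th}

\begin{Rem}
The series in $r_{n,q}$ converges exactly when $q>4$. Thus $L_4$ is the critical norm. For $q>4$ the boundary is determined by the few largest coordinates, whereas for $q=4$ all polynomial ranks contribute.
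\end{Rem}

\section{Proof of Theorem \ref{upper}}

We first collect three tools.

\medskip
\noindent 1. Let $\mu$ be the Marchenko--Pastur law with ratio $c$, including its atom at zero when $c>1$. For $\theta,\vartheta\in(0,\sqrt c)$,
\begin{equation}\label{MP}
\int D_\theta\,d\mu=1,\qquad \int D_\vartheta D_\theta\,d\mu=\frac{c}{c-\vartheta\theta},\qquad
\int\log D_\theta\,d\mu=\frac{\log(1+\theta)-\theta}{c}.
\end{equation}
These identities are verified in the Appendix. They give $\int h_\vartheta\,d\mu=0$, $\int h_\vartheta^2\,d\mu=1$ and
\[
g(\vartheta,\theta):=\int h_\vartheta D_\theta\,d\mu=\frac{\theta\sqrt{c-\vartheta^2}}{c-\vartheta\theta},\qquad g(\theta,\theta)=\chi_\theta .
\]

\noindent 2. The sequence $b_k$ is increasing and concave. Hence $\delta_k=b_k-b_{k-1}$ and $b_k/k$ are decreasing, and $\delta_k\le b_k/k$. As a function of real $k\in[1,p]$, the derivative of $b_k$ has square $\{\log(p/k)+O(1)\}/(pk)$. Comparison with an integral gives
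\begin{equation}\label{sum}
\sum_{p^{a}<k\le p^{a'}}\delta_k^2=\big\{(1-a)^2-(1-a')^2+o(1)\big\}\frac{\log^2p}{2p},\qquad 0\le a<a'\le1 .
\end{equation}
The term $\delta_1^2=O(\log p/p)$ is negligible on this scale.

Order the coordinates as $|u_{(1)}|\ge|u_{(2)}|\ge\cdots$, and put $Q_k=\sum_{j\le k}u_{(j)}^2$. Let $0\le k_0\le K$. If $Q_k\le Ab_k$ for all $k_0<k\le K$, then for $q\ge4$,
\begin{equation}\label{major}
\sum_{j>k_0}|u_{(j)}|^q\le A^{q/2}\sum_{j=1}^p\delta_j^{q/2}+K^{1-q/2}.
\end{equation}
Indeed, for $1\le m\le K-k_0$, monotonicity and concavity give
\[
\sum_{j=k_0+1}^{k_0+m}u_{(j)}^2\le\frac{m}{k_0+m}Q_{k_0+m}\le Ab_m .
\]
So $(u_{(j)}^2)_{k_0<j\le K}$ is weakly majorized by $(A\delta_j)_{j\le K-k_0}$. Since $x^{q/2}$ is increasing and convex, this gives the first term of \eqref{major}. The second term follows from $u_{(j)}^2\le1/K$ for $j>K$.

\medskip
\noindent 3. The following deviation bound is proved in the Appendix. The case of two spikes will be used in the lower bound.

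\begin{Lemma}\label{key}
Let $\theta,\vartheta\in(0,\sqrt c)$, $g=g(\vartheta,\theta)$ and $\epsilon\in(0,1)$. There are $C,\tau>0$, depending only on $c,\theta,\vartheta,\epsilon$, with the following property. Suppose that the observations are $N(0,\Sigma_n)$, where $\Sigma_n$ is the identity on the orthogonal complement of a subspace $U$ of dimension at most two, and the eigenvalues of $\Sigma_n$ on $U$ tend to $1+\theta$.

For all large $n$ there is an event $\mathcal E$ with $P(\mathcal E^c)\le e^{-\tau p}$ such that, for every deterministic subspace $V$ of dimension $k\ge1$ and every $1\le t\le\tau p$, the inequality
\begin{equation}\label{keyineq}
\big|\mathbf e^\intercal M_\vartheta\mathbf e-g|\Pi_U\mathbf e|^2\big|\le\epsilon g|\Pi_U\mathbf e|^2+2(1+\epsilon)\sqrt{t/p}
\qquad\text{for all unit }\mathbf e\in V
\end{equation}
holds on $\mathcal E$ outside an event of probability at most $C^ke^{-t}$.
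\end{Lemma}

Since the sequence $\Sigma_n$ is arbitrary, the lemma holds uniformly over any family of such matrices whose eigenvalues on $U$ converge uniformly.

\medskip
\noindent\textbf{Proof of Theorem \ref{upper}.} Fix $J$, and recall that $\epsilon=1/J$. Constants may depend on $J$. To obtain uniformity, we argue along an arbitrary sequence of unit vectors $u$ and of spike strengths converging to some $\theta\in(0,\sqrt c\,]$. Lemma \ref{key} applies to the first part of the sample, because $\theta$ and all $\vartheta\in\Theta$ are less than $\sqrt{c_1}$. In this proof $g$ is computed with $c_1$.

\medskip
\noindent\textbf{The search.} Apply the lemma with $t=(1+\epsilon)k\log(ep/k)$ to every coordinate subspace of dimension $k\le K$. Then $t=o(p)$, and
\[
\sum_{k\le K}\binom pkC^ke^{-t}\le\sum_{k\ge1}\{C(\log p)^{-\epsilon}\}^k\to0 .
\]
So, with probability tending to one,
\[
\mathbf e^\intercal M_\vartheta\mathbf e\le C\ip{\mathbf e}{u}^2+(1+2\epsilon)b_k
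\]
for all $\vartheta\in\Theta$, all $k\le K$ and all $k$-sparse unit vectors $\mathbf e$. In particular,
\begin{equation}\label{found}
\hat k\ge1\quad\Longrightarrow\quad\ip{\hat{\mathbf e}}{u}^2\ge b_{\hat k}/C .
\end{equation}

Next let $\mathbf e_k$ be the normalized restriction of $u$ to its $k$ largest coordinates, so that $\ip{\mathbf e_k}{u}^2=Q_k$. Apply the lemma to the line through $\mathbf e_k$, with $t=\epsilon^2k\log(ep/k)/4$. The sum of the exceptional probabilities over $k\le K$ again tends to zero. With probability tending to one, therefore,
\[
\mathbf e_k^\intercal M_\vartheta\mathbf e_k\ge(1-\epsilon)g(\vartheta,\theta)Q_k-\epsilon b_k
\qquad(k\le K,\ \vartheta\in\Theta).
\]
The maximality of $\hat k$ now gives
\begin{equation}\label{notfound}
Q_k\le A_Jb_k\quad\text{for }\hat k<k\le K,\qquad
A_J=\frac{1+4\epsilon}{(1-\epsilon)\max_{\vartheta\in\Theta}g(\vartheta,\theta)} .
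\end{equation}
By \eqref{sum} and \eqref{major},
\begin{equation}\label{tail}
\sum_{j>\hat k}u_{(j)}^4\le\big(A_J^2+o(1)\big)\frac{\log^2p}{2p}.
\end{equation}

\noindent\textbf{The second step.} Condition on the first part of the sample, and suppose that $\hat k\ge1$ and \eqref{found} holds. The $z_i$ are independent with mean $\gamma u$, where $\gamma$ is the spike strength times $\ip{\hat{\mathbf e}}{u}$. Thus
\[
C\ge\gamma^2\ge b_{\hat k}/C\ge C^{-1}\sqrt{\log p/p}.
\]
Each unit linear form in $z_i$ is, up to an additive constant, a product of two Gaussian variables with bounded variances. So the covariance matrix of $z_i$ has bounded spectral norm, and
\[
EW=\gamma^2,\qquad \operatorname{Var}W\le C(\gamma^2/n_2+p/n_2^2)=O(1/p).
\]
It follows that $W/\gamma^2\to1$ in probability. Bernstein's inequality gives
\[
\max_j|\bar z_j-\gamma u_j|\le C\sqrt{\log p/p}=o(\tau_n)
\]
with probability tending to one. Writing $\mathcal J=\{j:|\bar z_j|>\tau_n\}$, we obtain
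\begin{equation}\label{plug}
\hat\rho_J=(1+o_p(1))\sum_{j\in\mathcal J}u_j^4 .
\end{equation}
For $j\notin\mathcal J$ we have $|\gamma u_j|\le2\tau_n$. Among the $\hat k$ largest coordinates, those outside $\mathcal J$ therefore contribute to $\rho(u)$ at most
\begin{equation}\label{missed}
\frac{16\hat k\tau_n^4}{\gamma^4}\le\frac{Cp\tau_n^4}{\log(ep/\hat k)}\le\frac{C\log^2p}{p\sqrt{\log\log p}} .
\end{equation}

\noindent\textbf{Conclusion.} Combine \eqref{tail}--\eqref{missed}, using \eqref{tail} alone when $\hat k=0$. For each fixed $J$, the probability that
\[
(1-\epsilon)\rho(u)-\Big(\frac{A_J^2}2+\epsilon\Big)\frac{\log^2p}{p}\le\hat\rho_J\le(1+\epsilon)\rho(u)
\]
tends to one. As $A_J$ is continuous in $\theta$, the convergence is uniform in $u$ and in $\theta\in[\sqrt c/J,\sqrt c\,]$. It therefore persists for some sequence $J=J_n$ that tends to infinity slowly enough. Finally, the formula for $g$ shows that $A_J^2\to c/\theta^2-1$ as $J\to\infty$, for every $\theta\in(0,\sqrt c\,]$. \qed

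\section{Proof of Theorem \ref{lower}}

Fix $\epsilon\in(0,1/2)$. In this section we use the notation
\[
\chi=\chi_\theta,\qquad\Lambda=p\chi^2,\qquad B_k=b_k/\chi,\qquad N=p-1,\qquad K_1=\lfloor p^{1-\epsilon}\rfloor .
\]
Thus $\Lambda B_k^2/4=k\log(ep/k)$. We introduce parameters $v$ and $K_0$, and treat two cases together:
\[
\text{(a)}\ \ v=0,\ K_0=0;\qquad\qquad
\text{(b)}\ \ 0\le v=O(\log p/\sqrt p),\ K_0=\lfloor p^\epsilon\rfloor .
\]
Case (b) gives Theorem \ref{lower}, and case (a) is needed for Theorem \ref{detect}.

Both priors are supported on the vectors $u=(\sqrt{1-v}\,x,\sqrt v)$, where $x$ is a unit vector in $\mathbb R^N$. Under $\pi_0$, $x$ is uniform. To define $\pi_1$, put
\[
a_j=\sqrt{(1-\epsilon)\delta_j/\chi}\quad(K_0<j\le K_1),\qquad a_j=0\quad(j\le K_0).
\]
Draw $i_1,\dots,i_{K_1}$ without replacement from $\{1,\dots,N\}$, and draw independent uniform signs $\sigma_j$. Let $w\in\mathbb R^N$ have entries $w_{i_j}=\sigma_ja_j$ and zeros elsewhere. Given $w$, let $d$ be uniform on the unit sphere of $w^\perp\subset\mathbb R^N$, and set
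\[
x=w+\sqrt{1-|w|^2}\,d .
\]
The list $(i_j)$ is regarded as part of $w$, and $I_k=\{i_1,\dots,i_k\}$.

\begin{Prop}\label{TV}
In both cases, $d_{TV}(P_{\pi_0},P_{\pi_1})\to0$.
\end{Prop}

\noindent\textbf{Proof of Theorem \ref{lower}.} Choose $\epsilon$ with $(1-\epsilon)^2(1-2\epsilon)=t'-t$, and take case (b) with $v=\sqrt{tr_n}$. Under $\pi_0$ we have $\rho(u)=v^2+O_p(1/p)$. By \eqref{sum}, $\|w\|_4^4=(t'-t+o(1))r_n$, while $\|d\|_4^4=O_p(1/p)$. The triangle inequality for $\|\cdot\|_4$ gives $\rho(u)=(t'+o_p(1))r_n$ under $\pi_1$. Now apply Proposition \ref{TV}. \qed

\medskip
We prove the proposition by a second moment argument with a truncation that depends on the signal, a method used for flat sparse signals by Butucea and Ingster (2013) and Perry, Wein and Bandeira (2020). Here the truncation is imposed on $M_\theta$ at all scales at once, and the second moment is taken relative to the mixture $P_{\pi_0}$.

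\medskip
\noindent\textbf{Facts about the prior.} We have $a_j^2\le B_j/j$, and any $k$ of the numbers $a_j^2$ have sum at most $(1-\epsilon)B_k$. The norm of $w$ is deterministic, with
\begin{equation}\label{wnorm}
|w|^2\asymp p^{-\epsilon/2}\sqrt{\log p}.
\end{equation}
The uniform law on a sphere satisfies
\begin{equation}\label{sphere}
E\big(e^{\ip dy}\mid w\big)\le\exp\Big\{\frac{|y|^2}{2(N-1)}\Big\},\qquad y\in\mathbb R^N .
\end{equation}
Call $(w,d)$ \emph{regular} if $\max_i|d_i|\le\log p/\sqrt p$. By \eqref{sphere} this has probability tending to one. For $k\le K_1$ we have $k\log^2p/p=o(B_k)$. Hence, uniformly over regular pairs, $k\le K_1$ and $k$-sparse unit vectors $\mathbf e\in\mathbb R^N\times\{0\}$,
\begin{equation}\label{reg}
\ip{\mathbf e}{u}^2=\ip{\mathbf e}{w}^2+o(B_k),\qquad\ip{\mathbf e}{w}^2\le B_k .
\end{equation}

Primes denote an independent draw from $\pi_1$. Put $s=\ip x{x'}$ and $X=\ip w{w'}$. For $\mathcal S\subset\{1,\dots,K_1\}^2$, let
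\[
X_{\mathcal S}=\sum_{(j,l)\in\mathcal S}\sigma_j\sigma_l'a_ja_l\,\one\{i_j=i_l'\},\qquad
a_{\mathcal S}=\max_{(j,l)\in\mathcal S}a_ja_l .
\]
The pairs with $i_j=i_l'$ form a matching. Averaging $e^{tX_{\mathcal S}}$ over the signs therefore gives
\[
\prod_{(j,l)\in\mathcal S}\big[1+\{\cosh(ta_ja_l)-1\}\one\{i_j=i_l'\}\big].
\]
For large $p$, any $m$ prescribed coincidences occur together with probability at most $(2/p)^m$. Expanding the product and using $\cosh y-1\le y^2e^{|y|}/2$, we get
\begin{equation}\label{mgf}
Ee^{tX_{\mathcal S}}\le\exp\big(t^2|w|^4e^{|t|a_{\mathcal S}}/p\big),\qquad t\in\mathbb R .
\end{equation}

\noindent\textbf{Truncation.} Let $P_*$ be the law of the data when $\Sigma=I$, with expectation $E_*$. Write
\[
L_u=\frac{dP_{\theta,u}}{dP_*}=(1+\theta)^{-n/2}\exp\Big\{\frac{n\theta}{2(1+\theta)}u^\intercal Su\Big\},\qquad
L_i=\int L_u\,\pi_i(du),\quad i=0,1.
\]
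Put $T=\log\log p$ in case (a) and $T=\log^2p$ in case (b). For a sequence $\eta_n\to0$, define
\begin{align*}
\Omega&=\Big\{L_0\ge\frac1T,\ \ \|S\|\le\frac{x_++\psi(\alpha)}2,\ \ \frac1p\log\det D_\theta(S)\le\int\log D_\theta\,d\mu+\eta_n\Big\},\\
\mathcal G_w&=\big\{\chi^{-1}\mathbf e^\intercal M_\theta\mathbf e\le\ip{\mathbf e}w^2+\eta_nB_k
\text{ for all }k\le K_1\text{ and unit }\mathbf e\text{ supported on }I_k\big\}.
\end{align*}
If $\eta_n\to0$ slowly enough, then $P_{\theta,u}(\Omega\cap\mathcal G_w)\to1$ uniformly over regular pairs. To see this, note first that $\Omega$ is invariant under rotations of the first $N$ coordinates, so $P_{\theta,u}(\Omega)=P_{\pi_0}(\Omega)$. We have $P_{\pi_0}(L_0<1/T)\le1/T$. The other two conditions in $\Omega$ follow from the Marchenko--Pastur theorem and from $\|S\|\to x_+$ (Baik and Silverstein, 2006). For $\mathcal G_w$, apply Lemma \ref{key} to the coordinate subspace of $I_k$, with $t=k\sqrt{\log p}$ and an arbitrarily small tolerance, and use \eqref{reg}. Here $\sum_kC^ke^{-t}\to0$, and $\sqrt{t/p}=o(B_k)$ because $\log(ep/k)\ge\epsilon\log p$.

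Let $\tilde L$ be the $\pi_1$-average of $L_u\one\{(w,d)\text{ regular}\}\one_{\Omega\cap\mathcal G_w}$. Then $0\le\tilde L\le L_1$ and $E_*\tilde L\to1$. By the Cauchy--Schwarz inequality,
\[
\big(E_*|\tilde L-L_0|\big)^2\le E_*\frac{(\tilde L-L_0)^2}{L_0}=E_*\frac{\tilde L^2}{L_0}-1+o(1).
\]
It therefore suffices to prove that
\begin{equation}\label{goal}
E\Big[\one\{\text{both pairs regular}\}\;E_*\Big(\frac{L_uL_{u'}}{L_0}\one_{\Omega\cap\mathcal G_w}\Big)\Big]\le1+o(1),
\end{equation}
where $E$ averages over the two draws from $\pi_1$. We split this expectation according to the size of $s$.

\medskip
\noindent\textbf{Small overlaps: $|s|\le T/\sqrt p$.} By rotation invariance, $E_*(L_uL_{u'}/L_0)$ is a function $H(s)\ge0$ of $s$ alone. Let $f_m$ be the density of one coordinate of a uniform unit vector in $\mathbb R^m$. Under $\pi_0\otimes\pi_0$ the overlap has density $f_N$, so
\begin{equation}\label{Hone}
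\int H(s)f_N(s)\,ds=E_*L_0=1 .
\end{equation}
Under $\pi_1\otimes\pi_1$, put $R=\ip w{x'}$. Given $(w,w',d')$, the density of $s$ is
\[
\varsigma^{-1}f_{N-1}\big((s-R)/\varsigma\big),\qquad\varsigma^2=(1-|w|^2)(1-R^2/|w|^2).
\]
For $m\in\{N-1,N\}$ we have $f_m(y)=(1+o(1))\sqrt{p/2\pi}\,e^{-py^2/2}$ uniformly in $|y|\le2T/\sqrt p$.

If $|R|\le T^{-2}p^{-1/2}$, then $\varsigma^2=1+O(p^{-\epsilon/3})$ by \eqref{wnorm}. The conditional density is then $(1+o(1))f_N(s)$, uniformly in $|s|\le T/\sqrt p$. For any value of $R$, regularity of $(w',d')$ gives
\[
|R|/|w|\le|w'|+\sqrt{K_1/p}\,\log p=o(1).
\]
The conditional density is then at most $C\sqrt p\le Ce^{T^2}f_N(s)$ on the same range. We claim that
\begin{equation}\label{R}
P\big(|R|>T^{-2}p^{-1/2}\big)=o(e^{-T^2}).
\end{equation}
In case (a) this follows from $ER^2=|w|^2/N$, \eqref{wnorm} and Chebyshev's inequality. In case (b), write $R=X+\sqrt{1-|w|^2}\ip w{d'}$ and take $t=\sqrt p\,T^5$. Since $a_j=0$ for $j\le K_0$, we have $t\max_ja_j^2\to0$. Also $t^2|w|^2/p\to0$. So \eqref{sphere} and \eqref{mgf} give $Ee^{\pm tR}\le2$, and the probability in \eqref{R} is at most $4e^{-T^3}$.

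By \eqref{Hone} and \eqref{R}, small overlaps contribute at most $1+o(1)$ to \eqref{goal}.

\medskip
\noindent\textbf{Large overlaps: $|s|>\kappa_n$.} First fix $\kappa>0$, and fix data in $\Omega$. The matrix $D=D_\theta(S)$ is positive definite, and $\|D\|+\|D^{-1}\|\le C$. Let
\[
F(y)=(\det D)^{-1/2}\exp\{p(|y|^2-y^\intercal D^{-1}y)/2\}
\]
be the density of $N(0,D/p)$ with respect to $N(0,I/p)$. By the definition of $D_\theta$, the last identity in \eqref{MP} and the definition of $\Omega$,
\[
\log L_u=\frac n2\{\theta-\log(1+\theta)\}+\frac{nc}2(1-u^\intercal D^{-1}u)\le\log F(u)+o(p).
\]

Realize $d$ as the normalized projection on $w^\perp\subset\mathbb R^N\times\{0\}$ of a vector $\xi\sim N(0,I_p/p)$ independent of $w$. The length of this projection and the two remaining coordinates of $\xi$ are independent of $(w,d)$. Hence, given $(w,d)$, the event $|\xi-d|\le p^{-1/4}$ has probability at least $1/2$ for large $p$. On this event $|\xi-u|=o(1)$, and so $F(u)\le e^{o(p)}F(\xi)$. Doing the same for $u'$, we obtain
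\begin{align*}
E\big[L_uL_{u'}\one\{|s|>\kappa\}\big]
&\le e^{o(p)}E\big[F(\xi)F(\xi')\one\{|\ip\xi{\xi'}|>\kappa/2,\ |\xi'|\le2\}\big]\\
&\le\exp\Big\{o(p)-\frac{p\kappa^2}{32\|D\|}\Big\}.
\end{align*}
The last step is the Gaussian tail bound for $\ip\xi{\xi'}$ given $\xi'$, when $\xi\sim N(0,D/p)$. These estimates are uniform on $\Omega$, where also $1/L_0\le T$. The contribution of $|s|>\kappa$ to \eqref{goal} thus tends to zero for each fixed $\kappa$. Consequently it does so for some sequence $\kappa=\kappa_n\to0$, which we now fix.

\medskip
\noindent\textbf{Intermediate overlaps: $T/\sqrt p<|s|\le\kappa_n$.} Put $\bar s=\ip u{u'}=v+(1-v)s$. As $v=o(T/\sqrt p)$, we have $\bar s=(1+o(1))s$. Let $P_{u,u'}$ be the law of a centered Gaussian sample with inverse covariance
\[
I-\frac{\theta}{1+\theta}(uu^\intercal+u'u'^\intercal).
\]
On $U=\operatorname{span}(u,u')$ the covariance has eigenvalues $(1+\theta)/(1\pm\theta\bar s)$, which tend to $1+\theta$ uniformly. Multiplying the Gaussian densities gives
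\begin{equation}\label{tilt}
E_*(L_uL_{u'}\one_{\mathcal G_w})=(1-\theta^2\bar s^2)^{-n/2}P_{u,u'}(\mathcal G_w)
\le e^{(\beta+o(1))ps^2/2}P_{u,u'}(\mathcal G_w),
\end{equation}
where $\beta=\theta^2/c<1$.

The second spike makes $\mathcal G_w$ unlikely if $w'$ has much mass on one of the sets $I_k$. To quantify this, let $Y_k=\sum_{i\in I_k}w_i'^2$, so that $Y_k\le B_k$. If $Y_k>0$, let $\mathbf e$ be the normalized restriction of $w'$ to $I_k$. For regular pairs, \eqref{reg} gives
\[
|\Pi_U\mathbf e|^2=(1+o(1))\big(\ip{\mathbf e}u^2+\ip{\mathbf e}{u'}^2\big)=\ip{\mathbf e}w^2+Y_k+o(B_k).
\]
Fix $\eta\in(0,1/6)$. For large $n$ we have $|\Pi_U\mathbf e|^2\le3B_k$, and on $\mathcal G_w$,
\[
|\Pi_U\mathbf e|^2-\chi^{-1}\mathbf e^\intercal M_\theta\mathbf e\ge Y_k-\eta B_k .
\]
If $Y_k\ge6\eta B_k$, this violates \eqref{keyineq} with tolerance $\eta$ and
\[
t=\frac{\Lambda(Y_k-5\eta B_k)^2}{4(1+\eta)^2}\ge\frac{\Lambda Y_k^2}4-3\eta\Lambda B_k^2 .
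\]
Since $4\log p\le\Lambda B_k^2=o(p)$, this value of $t$ is admissible in Lemma \ref{key}. For large $n$ we get
\[
P_{u,u'}(\mathcal G_w)\le Ce^{-t}+e^{-\tau p}\le\exp\big(-\Lambda Y_k^2/4+4\eta\Lambda B_k^2\big).
\]
The final bound is trivially true when $Y_k<6\eta B_k$. As $\eta$ is arbitrary, there is a deterministic sequence $\eta_n'\to0$ such that, with $Y_0=0$,
\begin{equation}\label{Psi}
P_{u,u'}(\mathcal G_w)\le\Psi:=\min_{0\le k\le K_1}\exp\big(-\Lambda Y_k^2/4+\eta_n'\Lambda B_k^2\big)\le1 .
\end{equation}
The variable $\Psi$ depends only on $w$ and $w'$. The next lemma, proved in the Appendix, shows that the different scales of the prior do not reinforce each other.

\begin{Lemma}\label{overlap}
For all large $n$ and all $\ell>0$,
\[
E\big[\Psi\,\one\{|X|\ge\ell\}\big]\le3\exp\{-(1+\epsilon/2)\Lambda\ell^2/2\}.
\]
\end{Lemma}

It remains to average over $d$ and $d'$. We have
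\[
s-X=\sqrt{1-|w|^2}\,\big(\ip d{x'}+\ip w{d'}\big).
\]
Applying \eqref{sphere} first to $d$ and then to $d'$ gives
\[
E\big(e^{t(s-X)}\mid w,w'\big)\le e^{t^2/(2(N-1))},\qquad t\in\mathbb R .
\]
Since $\beta/(1-\beta)=\chi^2$, we can fix $\beta'\in(\beta,1)$ with $\beta'/(1-\beta')\le(1+\epsilon/4)\chi^2$. Writing $e^{y^2/2}=Ee^{Zy}$ with $Z$ standard normal, we obtain
\begin{align*}
E\big(e^{\beta'(N-1)s^2/2}\mid w,w'\big)
&\le\frac1{\sqrt{1-\beta'}}\exp\Big\{\frac{\beta'(N-1)X^2}{2(1-\beta')}\Big\}\\
&\le C\exp\{(1+\epsilon/4)\Lambda X^2/2\}.
\end{align*}
Now use $1/L_0\le T$, \eqref{tilt}, \eqref{Psi} and $ps^2>T^2$. For large $n$, intermediate overlaps contribute to \eqref{goal} at most
\[
CT\,e^{-(\beta'-\beta)T^2/4}\;E\big[\Psi\exp\{(1+\epsilon/4)\Lambda X^2/2\}\big].
\]
Integrating the tail bound of Lemma \ref{overlap} shows that the expectation is bounded. The contribution therefore tends to zero. This proves \eqref{goal} and Proposition \ref{TV}. \qed

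\section{Proofs of Corollary \ref{cor}, Proposition \ref{distant} and Theorem \ref{detect}}

\noindent\textbf{Proof of Corollary \ref{cor}.} (i) If $t_2-t_1\le1$, use the midpoint of $[t_1r_n,t_2r_n]$ as the estimator. Otherwise project $\hat\rho+r_n/2$ on this interval. Its error is always at most $t_2r_n$. By Theorem \ref{upper} the error is at most $(1/2+o_p(1))r_n$, uniformly in $u$. This gives the upper bound.

For the lower bound, apply Theorem \ref{lower} with $t_1<t<t'<\min\{t_2,t+1\}$. Conditioning the two priors on the parameter set changes them by $o(1)$ in total variation. The two Bayes risks of any estimator then add up to at least $(t'-t-o(1))r_n$. Let $t'-t$ increase to $\min\{1,t_2-t_1\}$.

(ii) Sufficiency follows from Theorem \ref{upper}. If $\rho_n\le Cr_n$ along a subsequence, apply Theorem \ref{lower} with $t=C+1$ and $t'=t+1/2$. A uniformly ratio-consistent estimator would separate $P_{\pi_0}$ from $P_{\pi_1}$ along that subsequence, which is impossible. \qed

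\medskip
\noindent\textbf{Proof of Proposition \ref{distant}.} For $\theta>\sqrt c$ we have $\lambda_1\to\psi(\alpha)$ and
\[
\ip{\hat u}u^2\to\varrho^2:=\alpha\psi'(\alpha)/\psi(\alpha)
\]
in probability (Paul, 2007; Benaych-Georges and Nadakuditi, 2011). The laws of these variables do not depend on $u$. Choose the sign of $\hat u$ so that $\ip{\hat u}u\ge0$. By rotation invariance, the direction of the component of $\hat u$ in $u^\perp$ is uniform. Realize it as the direction of $\xi-\ip\xi uu$, with $\xi\sim N(0,I/p)$.

Put $\zeta=\varrho u+\sqrt{1-\varrho^2}\,\xi$. Since $\|\xi\|_4=O_p(p^{-1/4})$ and $\rho(u)\ge1/p$, we have $\|\hat u-\zeta\|_4=o_p(\|u\|_4)$. The coordinates of $\zeta$ are independent, and
\begin{align*}
E\|\zeta\|_4^4&=\varrho^4\rho(u)+3(1-\varrho^4)/p,\\
\operatorname{Var}\|\zeta\|_4^4&\le C\big(\|u\|_6^6/p+p^{-3}\big)\le Cp^{-1/2}\rho(u)^2 .
\end{align*}
Hence $\rho(\hat u)-3/p=\varrho^4\{\rho(u)-3/p\}+o_p(\rho(u))$, uniformly in $u$. The result follows from $\hat\alpha\to\alpha$. \qed

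\medskip
\noindent\textbf{Proof of Theorem \ref{detect}.} We first note that
\begin{equation}\label{sumq}
\sum_{j=1}^p(\delta_j/\chi_\theta)^{q/2}=(1+o(1))\,r_{n,q}.
\end{equation}
For $q=4$ this is \eqref{sum}. For $q>4$ it follows by dominated convergence, since $\delta_j/b_1\to\sqrt j-\sqrt{j-1}$ for fixed $j$ and $\delta_j/b_1\le j^{-1/2}$.

Let $t>1$. Under $H_0$, every $k$-sparse unit vector $\mathbf e$ with $k\le K$ satisfies
\[
\ip{\mathbf e}u^2\le Q_k\le\sqrt{k\rho(u)}\le b_k/\sqrt{\log\log p}.
\]
So \eqref{found} gives $\hat k=0$ with probability tending to one, uniformly over $H_0$. On the other hand, if $\hat k=0$ and \eqref{notfound} holds, then \eqref{major} and \eqref{sumq} give
\[
\|u\|_q^q\le\{(A_J\chi_\theta)^{q/2}+o(1)\}\,r_{n,q}.
\]
Since $A_J\chi_\theta\to1$ as $J\to\infty$, this contradicts $H_1$ once $J$ is large.

Let $t<1$, and take the priors of case (a) in Section 4. The $\pi_0$-probability of $H_0$ tends to one. Under $\pi_1$ we have $\|d\|_q^q=O_p(p^{1-q/2})=o_p(r_{n,q})$. The ratio $\|w\|_q^q/r_{n,q}$ tends to $(1-\epsilon)^{q/2}$ if $q>4$, and to $(1-\epsilon)^2(1-\epsilon^2)$ if $q=4$. For small $\epsilon$, the $\pi_1$-probability of $H_1$ therefore tends to one. By Proposition \ref{TV} every test has risk at least $1-o(1)$, and a constant test has risk $1$. \qed

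\section{Appendix}

Here we verify \eqref{MP} and prove Lemmas \ref{key} and \ref{overlap}.

\subsection{Marchenko--Pastur identities}

Write $z=\psi(1+t)=1+c+t+c/t$ with $|t|>\sqrt c$. The Marchenko--Pastur equation gives the Stieltjes transforms of $\mu$ and of its companion law as
\[
m(z)=-\frac1{t+c},\qquad\underline m(z)=-\frac1{1+t}.
\]
The point $z_\theta=\psi(1+\theta)$ corresponds to $t=c/\theta$, and $z_\theta-z=(c/\theta-t)(1-\theta/t)$. By partial fractions,
\begin{equation}\label{St}
\begin{split}
\int\frac{D_\theta(x)}{x-z}\,\mu(dx)&=\frac{c(1+\theta)}\theta\cdot\frac{m(z)-m(z_\theta)}{z_\theta-z}\\
&=-\frac t{(t+c)(t-\theta)}=-\frac1{z\{1+(1+\theta)\underline m(z)\}} .
\end{split}
\end{equation}
Letting $z\to\infty$ gives the first identity in \eqref{MP}, and taking $t=c/\vartheta$ gives the second. Integrating $D_\theta\cdot D_\theta^{-1}=1$ gives $\int xD_\theta\,d\mu=1+\theta$. Therefore
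\[
\frac{d}{d\theta}\int\log D_\theta\,d\mu=-\frac1c\int\Big\{1-\frac x{(1+\theta)^2}\Big\}D_\theta\,d\mu=\frac1c\Big(\frac1{1+\theta}-1\Big).
\]
The third identity follows, since $D_0=1$.

\subsection{Proof of Lemma \ref{key}}

Write $h=h_\vartheta$ and $M=M_\vartheta$. Then $\|M\|\le C$ and $\tr M=0$. Let
\[
\mathcal E=\big\{\|\Pi_U(M-gI)\Pi_U\|\le\epsilon g/2,\ \ \|M\|_F\le(1+\epsilon/4)\sqrt p\big\}.
\]

We first bound $P(\mathcal E^c)$. Work in an eigenbasis of $\Sigma_n$ whose first vectors span $U$. The Marchenko--Pastur theorem gives $\tr h(S)/p\to0$ and $\|M\|_F^2/p\to1$ in probability.

Suppose that $U\ne\{0\}$. The first row of the data matrix is $\sqrt{\alpha_n}\,\xi^\intercal$, where $\alpha_n\to1+\theta$ and $\xi$ is standard Gaussian and independent of the matrix $\mathbf Y_1$ of the other rows. For $\Im z>0$, the Schur complement formula gives
\[
[(S-zI)^{-1}]_{11}=-\frac1{z\{1+\alpha_nn^{-1}\xi^\intercal(\mathbf Y_1^\intercal\mathbf Y_1/n-zI)^{-1}\xi\}}
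\to-\frac1{z\{1+(1+\theta)\underline m(z)\}}
\]
in probability. By \eqref{St}, the spectral measure of $S$ in this direction converges weakly in probability to $D_\theta\,d\mu$. As $h$ is bounded and continuous, $EM_{11}\to g$. If $\dim U=2$, then likewise $EM_{22}\to g$, and $EM_{12}=0$ by symmetry under a change of sign of the first row.

Let $\mathbf Y$ be the data matrix. Then $h(S)$ is the upper left block of the function $x\mapsto h(x^2)$ applied to
\[
n^{-1/2}\begin{pmatrix}0&\mathbf Y\\ \mathbf Y^\intercal&0\end{pmatrix}.
\]
This function is Lipschitz on $\mathbb R$, and hence Lipschitz on symmetric matrices for the Frobenius norm. So $M$ is a $Cn^{-1/2}$-Lipschitz function of the underlying standard Gaussian matrix. Gaussian concentration, applied to $M_{11}$, $M_{12}$, $M_{22}$ and $\|M\|_F/\sqrt p$, gives $P(\mathcal E^c)\le e^{-\tau p}$ for some $\tau>0$ and all large $n$.

Next consider a single unit vector $\mathbf e$, and put $a=\Pi_U\mathbf e$. The law of $M$ and the event $\mathcal E$ are invariant under orthogonal maps that fix $U$ pointwise. We may therefore replace $\mathbf e$ by $a+\sqrt{1-|a|^2}\,\omega$, where $\omega=\xi/|\xi|$ and $\xi$ is now a standard Gaussian vector in $U^\perp$, independent of $M$. The compression of $M$ to $U^\perp$ has trace at most $2\|M\|$ in absolute value. We use the standard tail bounds for Gaussian linear and quadratic forms (see Boucheron, Lugosi and Massart, 2013). Given $M$, with probability at least $1-5e^{-t}$,
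\begin{gather*}
|\xi^\intercal M\xi|\le2\|M\|_F\sqrt t+2\|M\|(t+1),\qquad
|a^\intercal M\xi|\le\|M\|\,|a|\sqrt{2t},\\
|\xi|^2\ge p-2-2\sqrt{pt}.
\end{gather*}
Suppose that $\mathcal E$ holds and $1\le t\le\tau p$, decreasing $\tau$ if necessary. These inequalities give
\[
|\omega^\intercal M\omega|\le2(1+\epsilon/2)\sqrt{t/p}
\]
and
\[
2|a^\intercal M\omega|\le C|a|\sqrt{t/p}\le\frac{\epsilon g}2|a|^2+\frac{C^2t}{2\epsilon gp}\le\frac{\epsilon g}2|a|^2+\epsilon\sqrt{t/p}.
\]
On $\mathcal E$ we also have $|a^\intercal Ma-g|a|^2|\le\epsilon g|a|^2/2$. Adding the three bounds proves the inequality in \eqref{keyineq} for this $\mathbf e$.

Finally we pass to a subspace. Use the result just proved with $\epsilon/2$ in place of $\epsilon$. In homogeneous form it reads
\[
|\mathbf e^\intercal(M-g\Pi_U)\mathbf e|\le\mathbf e^\intercal G\mathbf e,\qquad
G=\frac{\epsilon g}2\Pi_U+2\Big(1+\frac\epsilon2\Big)\sqrt{t/p}\;I .
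\]
The matrix $G$ is deterministic and positive definite. In the inner product that it defines, the unit sphere of $V$ has an $\epsilon'$-net with at most $(3/\epsilon')^k$ points. If the inequality holds on the net, it holds on all of $V$ with the right side multiplied by $(1-2\epsilon')^{-1}$. Taking $\epsilon'=\epsilon/8$ and a union bound completes the proof. \qed

\subsection{Proof of Lemma \ref{overlap}}

Fix $\eta\in(0,1/2)$ with $(1-2\eta)^2/(1-\epsilon)\ge1+3\epsilon/4$. Put $C_1=32/(\eta\epsilon)$, and fix an integer $C_2\ge(2C_1/\eta)^4$. Given $\ell>0$, let $m$ be the largest integer in $[0,K_1]$ with $B_m\le C_1\ell$, and let $k=\min\{C_2m,K_1\}$. Then
\begin{equation}\label{Bk}
B_k\le\sqrt{C_2}\,B_m\le\sqrt{C_2}\,C_1\ell,\qquad
k\le\frac{\Lambda B_k^2}{4\epsilon\log p}=o(\Lambda\ell^2).
\end{equation}
All $o(\cdot)$ terms in this proof are uniform in $\ell$. Partition $\{1,\dots,K_1\}^2$ into
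\[
\mathcal S_1=\{\max(j,l)\le k\},\qquad
\mathcal S_2=\{\min(j,l)\le m,\ \max(j,l)>k\}
\]
and the remainder $\mathcal S_3$, on which $\min(j,l)>m$. Accordingly $X=X_{\mathcal S_1}+X_{\mathcal S_2}+X_{\mathcal S_3}$.

\medskip
\noindent\textbf{A large coordinate against a small one.} If $\mathcal S_2$ is nonempty, then $m\ge1$ and $k=C_2m$. The coincidences form a matching, and $a_l^2\le B_k/k$ for $l>k$. The Cauchy--Schwarz inequality gives the deterministic bound
\[
|X_{\mathcal S_2}|\le2\Big(B_m\cdot\frac{mB_k}k\Big)^{1/2}\le2C_2^{-1/4}B_m\le\eta\ell .
\]

\noindent\textbf{Two small coordinates.} For $m<j\le K_1$ we have $B_j>C_1\ell$, and so
\[
a_j^2\le\frac{B_j}j=\frac{4\log(ep/j)}{\Lambda B_j}\le\frac{8\log p}{\Lambda C_1\ell}.
\]
Take $t=2\Lambda\ell/\eta$. Then $ta_{\mathcal S_3}\le(\epsilon/2)\log p$. By \eqref{mgf} and \eqref{wnorm},
\[
\log Ee^{\pm tX_{\mathcal S_3}}\le C\Lambda\ell^2p^{-\epsilon/2}\log p=o(\Lambda\ell^2).
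\]
For large $n$, Markov's inequality gives
\begin{equation}\label{S3}
P(|X_{\mathcal S_3}|\ge\eta\ell)\le2e^{-\Lambda\ell^2}.
\end{equation}

\noindent\textbf{Two large coordinates.} It remains to consider the event $|X_{\mathcal S_1}|\ge(1-2\eta)\ell$, which is empty if $k=0$. Let $\nu=|I_k\cap I_k'|$. The Cauchy--Schwarz inequality gives $X_{\mathcal S_1}^2\le(1-\epsilon)B_\nu Y_k$. On this event, therefore,
\[
Y_k^2+B_\nu^2\ge2B_\nu Y_k\ge2(1+3\epsilon/4)\ell^2 .
\]
By \eqref{Psi} and \eqref{Bk}, it follows that
\[
\Psi\le\exp\big\{\Lambda B_\nu^2/4-(1+3\epsilon/4)\Lambda\ell^2/2+o(\Lambda\ell^2)\big\}.
\]
We have $P(\nu=j)\le\binom kj(k/N)^j$ and $e^{\Lambda B_j^2/4}=(ep/j)^j$. Using $p\le2N$ and $(ek/j)^j\le e^k$, with the usual convention at $j=0$, we find
\[
Ee^{\Lambda B_\nu^2/4}\le\sum_{j=0}^k\binom kj2^j\Big(\frac{ek}j\Big)^j\le(3e)^k=e^{o(\Lambda\ell^2)}.
\]
Hence, for large $n$,
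\[
E\big[\Psi\,\one\{|X_{\mathcal S_1}|\ge(1-2\eta)\ell\}\big]\le\exp\{-(1+\epsilon/2)\Lambda\ell^2/2\}.
\]
Together with \eqref{S3} and $\Psi\le1$, this proves the lemma. \qed

\section*{References}
\begin{description}\small
\item Bai, Z. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. \emph{J. Multivariate Anal.} 106.
\item Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33.
\item Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} 97.
\item Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory} 64.
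\item Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227.
\item Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. \emph{Ann. Statist.} 41.
\item Birnbaum, A., Johnstone, I. M., Nadler, B. and Paul, D. (2013). Minimax bounds for sparse PCA with noisy high-dimensional data. \emph{Ann. Statist.} 41.
\item Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. (2016). On the principal components of sample covariance matrices. \emph{Probab. Theory Related Fields} 164.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Butucea, C. and Ingster, Y. I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. \emph{Bernoulli} 19.
\item Cai, T. T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. \emph{Probab. Theory Related Fields} 161.
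\item Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. \emph{Found. Comput. Math.} 24.
\item Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} 29.
\item Koltchinskii, V., L\"offler, M. and Nickl, R. (2020). Efficient estimation of linear functionals of principal components. \emph{Ann. Statist.} 48.
\item Li, G., Cai, C., Poor, H. V. and Chen, Y. (2021). Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps. arXiv:2104.03298.
\item Mao, C. and Wein, A. S. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
\item Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. \emph{IEEE Trans. Inform. Theory} 54.
\item Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. \emph{Adv. Neural Inf. Process. Syst.} 33.
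\item Noiry, N. (2021). Spectral measures of spiked random matrices. \emph{J. Theoret. Probab.} 34.
\item Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41.
\item Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17.
\item Perry, A., Wein, A. S. and Bandeira, A. S. (2020). Statistical limits of spiked tensor models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56.
\item Plerou, V., Gopikrishnan, P., Rosenow, B., Amaral, L. A. N., Guhr, T. and Stanley, H. E. (2002). Random matrix approach to cross correlations in financial data. \emph{Phys. Rev. E} 65.
\item Zhang, Z., Zheng, S., Pan, G. and Zhong, P. (2020). Asymptotic independence of spiked eigenvalues and linear spectral statistics for large sample covariance matrices. arXiv preprint; published in \emph{Ann. Statist.} 50 (2022).
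\end{description}

\end{document}
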